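\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Gm}{\boldsymbol{\Gamma}}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\title{On Adaptation to Sparse and Dense Signals by Tempered Variational Bayes with the Beta Prime Prior\thanks{Keywords and phrases: coordinate ascent, determinantal point processes, high-dimensional regression, leverage scores, oracle inequalities, scale mixtures of normal distributions}}
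\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean field variational Bayes for the normal-beta prime prior in Gaussian linear regression with $p\ge n$ and unknown variance. Suppose the hyperparameters satisfy $b\le a$ and $1\le ap\le n/400$, and the likelihood is raised to a small power of order $1/\log(1/a)$. We prove that every fixed point of coordinate ascent then obeys an oracle inequality for signals with a sparse part and a dense part. A sparse part of size $s\lesssim n/\log(1/a)$ costs $s\log(1/a)$. The dense part costs a ridge bias plus $ap$, with no logarithm. The design condition concerns only the partial correlations of the $s$ active columns given $O(ap+n/\log(1/a))$ others. We then choose $a$ from the data and replicate columns of high leverage. Under a sparse eigenvalue condition of the same order, the resulting method attains the minimax prediction rate $\sigma_0^2\{s\log(p/s)+\df\}$ for sparse-plus-Gaussian coefficients, without knowing $s$, $\sigma_0$ or the dense degrees of freedom $\df$. This requires $s\log(p/s)+\df\lesssim n$ and a bound on the signal, which enters the polynomial running time only logarithmically. Finally, we show on random sign designs with $p\gg n$ that the variational optimum overfits without tempering, when $a\le1/4$ and $b$ is bounded.
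\end{abstract}

\section{Introduction}

\subsection{Background}

Consider the regression model
\begin{equation}\label{model}
y=\mu_0+\epsilon,\qquad \epsilon\sim\N(0,\sigma_0^2I_n),
\end{equation}
where $\sigma_0$ is unknown and $\mu_0$ is to be estimated from the nonzero columns $X_1,\dots,X_p$ of a fixed $n\times p$ matrix $X$, with $p\ge n$. The main case is $\mu_0=X\beta_0$. If $\beta_0$ has $s$ nonzero entries, the benchmark for the squared prediction error is $\sigma_0^2s\log(p/s)$ \cite{RWY}. If it has many small entries, the benchmark is $\sigma_0^2$ times the degrees of freedom of a well-tuned ridge regression. In genetics and elsewhere, both kinds of signal are present in unknown proportions \cite{ZCS}.

Bai and Ghosh \cite{BG} proposed the normal-beta prime (NBP) prior as a single model for both situations. Its hyperparameters $(a,b)$ are learned from the data, and it can be fitted by a fast variational algorithm. Their contraction theorem, which builds on \cite{SL}, concerns the exact posterior with fixed hyperparameters and a sparse truth. Their evidence for adaptation to dense signals is numerical. They also report that the variational algorithm depends strongly on its starting point. They leave open both the theory of self-adaptation and the design of a better variational algorithm.

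This paper takes up the two questions together. We ask whether a variational algorithm for the NBP prior can adapt to sparse and dense signals with a guarantee for the output that it actually computes.

Contraction theorems for variational posteriors, tempered or not, usually concern a global optimizer \cite{AR,YPB,RS,BSC}. Their versions for regression with $p\gg n$ assume sparsity, as does the recent structured method of \cite{HZZ}. For normal scale mixtures, the variational objective is a penalized form of the objective of sparse Bayesian learning \cite{Tipping}, whose stationary points solve weighted lasso problems \cite{WN,WRN}. Statistical analyses of that objective include \cite{YA} for orthogonal designs and \cite{XS} for independent Gaussian designs. Guarantees for all stationary points were developed by Loh and Wainwright \cite{LW} for nonconvex penalties, under sparsity and restricted strong convexity.

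The closest statistical result that we know is for the lava estimator of Chernozhukov, Hansen and Liao \cite{CHL}, which fits a lasso component plus a ridge component. Its bound is for given penalty levels, has $s\log p$ for the sparse part, and involves a design condition on the ridge-transformed matrix.

Our main contributions are as follows.
\begin{itemize}
\item We show that, for small $a$ and $b\le a$, the hyperparameter $a$ acts in the variational problem as a floor on the \emph{leverage} of each covariate. When the likelihood is tempered, \emph{every} fixed point satisfies a sparse-plus-dense oracle inequality with no logarithm on the dense part (Theorem \ref{main}). The only condition on the design involves partial correlations among the columns of the sparse part.
\item We give a self-adaptive version, which selects $a$ by an explicit criterion and replicates columns of high leverage. Under a sparse eigenvalue condition of order $s+\df+n/\log(ep/n)$, it attains the minimax rate $\sigma_0^2\{s\log(p/s)+\df\}$ for sparse-plus-Gaussian coefficients (Theorems \ref{adapt} and \ref{minimax}). The rate must be below a small multiple of $n\sigma_0^2$, and the signal must be below a bound chosen by the user.
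\item We bound the number of iterations by a polynomial (Theorem \ref{time}). We also show that, for $a\le1/4$ and bounded $b$, a temperature of order $o(\log(p/n))$ leads to overfitting on random sign designs (Theorem \ref{negative}).
\end{itemize}

The main tool is a deviation inequality that holds for all generalized ridge smoothers at once and measures their complexity by the entropy of their leverages (Lemma \ref{uniform}).

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $X_T$ for the columns indexed by $T$, and $P_T$ for the orthogonal projection onto their span. The letters $c,C$ denote positive constants, which are universal unless stated otherwise.

For $\gamma\in[0,\infty)^p$, let $\Gm=\operatorname{diag}(\gamma)$. The generalized ridge regression with prior variances $\gamma$ is described by
\[
M=I_n+X\Gm X^\top,\quad H=I_n-M^{-1},\quad \bh=\Gm X^\top M^{-1}y,\quad r=y-X\bh=M^{-1}y .
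\]
We also put
\begin{equation}\label{notation}
\begin{aligned}
w_j^2&=X_j^\top M^{-1}X_j, & K_j&=\gamma_jw_j^2, & D&=\textstyle\sum_jK_j=\tr H,\\
Q&=y^\top M^{-1}y, & z_j^2&=\gamma_j(X_j^\top r)^2, & Z&=\textstyle\sum_jz_j^2=Q-\|r\|^2 .
\end{aligned}
\end{equation}
Here $K_j\in[0,1)$ is the leverage of covariate $j$, and $D$ is the number of degrees of freedom. We write $M(\gamma)$, $K_j(\gamma)$ and so on when the argument matters. For ordinary ridge regression, $\df(g)=D(g\mathbf 1)$. We will use the identity
\begin{equation}\label{ridge}
\nu^\top M^{-1}\nu=\min_u\Big\{\|\nu-Xu\|^2+\sum_ju_j^2/\gamma_j\Big\},\qquad \nu\in\R^n,
\end{equation}
with the convention $0/0=0$.

\section{The Tempered Variational NBP Model}

We use the product form of the NBP prior,
\begin{equation}\label{prior}
\beta_j\mid\lambda_j,\xi_j,\sigma^2\sim\N(0,\sigma^2\tau\lambda_j\xi_j),\quad
\lambda_j\sim\mathcal G(a,1),\quad \xi_j\sim\mathcal{IG}(b,1),\quad \pi(\sigma^2)\propto1/\sigma^2 .
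\end{equation}
The model of \cite{BG} has scale $\tau=1$, and our prior on $\sigma^2$ is the limit of their diffuse inverse gamma prior. We raise the likelihood to the power $1/\kappa$, where $\kappa\ge1$ is the \emph{temperature}. As in \cite{BG}, the evidence lower bound (ELBO) is maximized over products $q(\beta)q(\sigma^2)\prod_jq(\lambda_j)q(\xi_j)$.

Given the scale factors $q(\lambda_j)$ and $q(\xi_j)$, set
\[
u_j=\E_q\lambda_j^{-1},\qquad v_j=\E_q\xi_j^{-1},\qquad \gamma_j=\frac{\tau}{\kappa u_jv_j},\qquad t=\frac{\kappa Q}{n},
\]
\[
\Delta_j=\E_q\log(u_j\lambda_j)+\E_q\log(v_j\xi_j)+2\KL\{q(\lambda_j)\|\mathcal G(a,1)\}+2\KL\{q(\xi_j)\|\mathcal{IG}(b,1)\}.
\]
By Jensen's inequality, $\Delta_j\ge0$.

\begin{proposition}\label{profile}
For fixed scale factors, the best pair $q(\beta),q(\sigma^2)$ has $\E_q\sigma^{-2}=n/Q$ and $q(\beta)=\N(\bh,t\Sigma)$, where $\Sigma=(X^\top X+\Gm^{-1})^{-1}$. At this pair, $-2\,\mathrm{ELBO}$ equals, up to an additive constant,
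\begin{equation}\label{F}
F=\frac n\kappa\log Q+\log\det M+\sum_{j=1}^p\Delta_j .
\end{equation}
\end{proposition}

All proofs are in Appendix \ref{proofs}. A \emph{state} is a collection of scale factors of the conjugate form
\[
q(\lambda_j)\propto\lambda_j^{a-3/2}e^{-\lambda_j-\chi_j/(2\lambda_j)},\qquad q(\xi_j)=\mathcal{IG}(b+\tfrac12,\psi_j),\qquad \chi_j,\psi_j>0 .
\]
One \emph{sweep} of coordinate ascent consists of three exact block updates.
\begin{enumerate}
\item Compute $q(\beta)$ and $q(\sigma^2)$ from Proposition \ref{profile}, and let $\eta_j=\E_q\beta_j^2\,\E_q\sigma^{-2}/\tau$.
\item Set $\chi_j\leftarrow\eta_jv_j$ for all $j$, and recompute $u_j$.
\item Set $\psi_j\leftarrow1+\eta_ju_j/2$ for all $j$, and recompute $v_j$.
\end{enumerate}
We call a state \emph{terminal} if a sweep from it lowers $F$ by at most $a^2/500$. The algorithm returns the first terminal state that it meets. Every fixed point is terminal, whatever its ELBO.

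Our positive results are for the hyperparameters
\begin{equation}\label{hyper}
p\ge n,\qquad 1\le ap\le n/400,\qquad 0<b\le a,\qquad \tau\ge1,\qquad \kappa\ge16\log(1/a).
\end{equation}
Put $\bar\gamma=10^{-5}\tau a/\kappa$. The next proposition describes the role of $a$.

\begin{proposition}\label{leverage}
Under \eqref{hyper}, every terminal state satisfies, for all $j$,
\begin{equation}\label{balance}
|K_j-z_j^2/t|\le3a,\qquad\text{and}\qquad K_j\ge a\ \text{ whenever }\gamma_j\le\bar\gamma .
\end{equation}
Consequently:
\begin{enumerate}[label=(\roman*)]
\item $D\le3ap+Z/t\le3ap+n/\kappa$;
\item $\gamma\ge\gamma^*$ coordinatewise, for every $\gamma^*\in[0,\bar\gamma]^p$ with $\max_jK_j(\gamma^*)\le a$.
\end{enumerate}
\end{proposition}

Thus the algorithm spreads about $ap$ degrees of freedom evenly over the covariates, and the data decide where any further ones go. By (ii), it shrinks no more than any ridge regression with variances below $\bar\gamma$ and leverages below $a$. By (i), it cannot get trapped in a saturated fit. Part (i) rests on $Z\le Q=nt/\kappa$, so it comes from tempering and learning the variance together.

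\section{Oracle Inequalities Under the NBP Prior}

\subsection{Preliminaries}

For $S\subset\{1,\dots,p\}$ and $m\ge0$, let $\phi_m(S)$ be the largest $\phi\le1$ such that
\begin{equation}\label{phi}
\|(I-P_T)X\beta\|^2\ge\phi\sum_{j\in S}\beta_j^2\|(I-P_T)X_j\|^2
\end{equation}
for all $|T|\le m$ and all $\beta$ supported on $S$. This is the smallest eigenvalue of the partial correlation matrix of the columns in $S$, given at most $m$ columns. The same matrices appear in the analysis of forward selection by Das and Kempe \cite{DK}. The constant is unchanged if columns are rescaled or duplicated, and it equals $1$ if $|S|\le1$.

\subsubsection*{Regularity conditions}
Some of our results use the following conditions, which are implied by the design conditions of \cite{SL,BG}.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\|X_j\|^2\le n$ for all $j$.
\item\label{A2} $\lambda_{\min}(X_T^\top X_T)\ge nt_0$ whenever $|T|\le\bar p$, where $t_0>0$.
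\end{enumerate}
If $m+|S|\le\bar p$, the left side of \eqref{phi} is at least $nt_0\|\beta_{S\setminus T}\|^2$, so $\phi_m(S)\ge t_0$.

A lower bound on $\phi_m(S)$ is much weaker than \ref{A2} of the same order. Consider the grouped covariates of \cite{ZH}, which motivate \cite{BG}. Suppose that $\|Xu\|^2\ge c\sum_{J}\|X_Ju_J\|^2$ for all $(m+|S|)$-sparse $u$, where $c\le1$ and $J$ runs over the groups. If $S$ meets each group at most once, then $\phi_m(S)\ge c$, however strong the correlations within groups. To see this, write $(I-P_T)X\beta=Xu$ with $u-\beta$ supported on $T$.

\subsection{Sparse and Dense Signals at Every Fixed Point}

\begin{theorem}\label{main}
Assume \eqref{model} and \eqref{hyper}. Fix any decomposition $\mu_0=X\beta^*+\nu$. Let $S$ be the support of $\beta^*$, $s=|S|$, and $\phi=\phi_m(S)$ with $m=6ap+2n/\kappa$. Suppose that $\kappa s\le n\phi/1200$. Fix any $\gamma^*\in[0,\bar\gamma]^p$ with $\max_jK_j(\gamma^*)\le a$, and any $1\le x\le n/100$. Put
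\begin{equation}\label{Lambda}
\Lambda=\sigma_0^2\Big(\frac{\kappa s}{\phi}+ap+x\Big)+\nu^\top M(\gamma^*)^{-1}\nu+\frac{a\|\beta^*\|_1^2}{\bar\gamma}.
\end{equation}
Then, with probability at least $1-4e^{-x}$, every terminal state satisfies
\[
\|X\bh-\mu_0\|^2\le C\Lambda\qquad\text{and}\qquad D\le3ap+\frac{C\Lambda}{\kappa\sigma_0^2}.
\]
\end{theorem}

The middle term of \eqref{Lambda} is the approximation error \eqref{ridge} of ridge regression for the dense part $\nu$. It never exceeds $\|\nu\|^2$. The last term equals $10^5\kappa\|\beta^*\|_1^2/\tau$ and is removed by taking $\tau$ large. For $s=0$, the theorem holds for every design.

The term $ap$ in \eqref{Lambda} is not multiplied by $\kappa$, although the algorithm tunes $p$ separate variances to the data. The reason is that, with high probability and for all $\gamma$ simultaneously,
\begin{equation}\label{entropy}
\epsilon^\top H\epsilon\le\frac83\sigma_0^2\Big\{\sum_jK_j\log\frac{K_j}{3a}+7ap+x\Big\}.
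\end{equation}
Only leverage above $3a$ pays a logarithm. By \eqref{balance}, there is at most $Z/t$ of it, and the temperature is large enough to absorb its cost.

Under \ref{A1}--\ref{A2}, the unit scale $\tau=1$ suffices for signals of any size, and we can also estimate the coefficients.

\begin{theorem}\label{ltwo}
Assume \eqref{hyper}, and \eqref{model} with $\mu_0=X\beta_0$ and $\beta_0=\beta^*+\theta$, where $\beta^*$ has at most $s$ nonzero entries and $s\ge1$. Assume \ref{A1}--\ref{A2} with $\bar p\ge5s+16ap+5n/\kappa$, and let $\kappa s\le10^{-6}nt_0$. Fix any $\gamma^*\in[0,\infty)^p$ with $\max_jK_j(\gamma^*)\le a$, and any $1\le x\le n/100$. With probability at least $1-4e^{-x}$, every terminal state satisfies
\[
\int\big\{n\|\beta-\beta_0\|^2+\|X(\beta-\beta_0)\|^2\big\}\,\widetilde q(d\beta)\le C(t_0)\Big\{\sigma_0^2(\kappa s+ap+x)+\sum_j\frac{\theta_j^2}{\gamma_j^*}\Big\},
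\]
where $\widetilde q=\N(\bh,t\Sigma/\kappa)$. If $ap\le s$, the same bound holds with $q(\beta)$ in place of $\widetilde q$.
\end{theorem}

For $\theta=0$, $a=1/p$ and $\kappa\asymp\log p$, the variational posterior at every fixed point therefore contracts at the rate $\sqrt{s\log p/n}$ that \cite{BG} obtained for the exact posterior. No upper bound on the signal is needed. In exchange, we require $\bar p\gtrsim n/\kappa$, whereas \cite{BG} only require $\bar p/s\to\infty$.

This order of $\bar p$ is the usual one for random designs. Suppose the rows of $X$ are independent Gaussian vectors whose covariance has diagonal at most $1/2$ and smallest eigenvalue bounded below, and that $\log p=o(n)$. Standard singular value bounds and a union bound then give \ref{A1}--\ref{A2} with $\bar p\asymp n/\log(ep/n)$, with probability tending to one. Since $1/a\ge400p/n$, the requirement on $n/\kappa$ is met when $\kappa$ is a large enough multiple of $\log(1/a)$.

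\subsection{The Need for Tempering}

\begin{theorem}\label{negative}
Let $X$ have independent uniform $\pm1$ entries, independent of $\epsilon$, where $n\to\infty$, $p/n\to\infty$ and $\log p\le\sqrt n$. Let $\mu_0=X\beta_0$ with $\|\beta_0\|_1=O\big(\sigma_0\sqrt{n/\log(p/n)}\big)$. Suppose that $\tau=1$, $0<a\le1/4$, $0<b=O(1)$ and $1\le\kappa=o(\log(p/n))$. Then the infimum of $F$ over all scale factors is almost surely finite. Uniformly over the scale factors with $F\le\inf F+1$,
\[
\|X\bh-X\beta_0\|^2\ge(1-o_P(1))\,n\sigma_0^2 .
\]
\end{theorem}

The theorem covers $\kappa=1$ with the values of $(a,b)$ in the contraction theorem of \cite{BG}. For those values, even the global variational optimum predicts asymptotically no better than $y$ itself. A better optimizer would not repair the untempered method there.

\section{Data-Driven Choice of Hyperparameters}\label{selfadaptive}

Theorem \ref{main} compares the algorithm with ridge regressions whose leverages are all at most $a$. To compare it with ridge regressions whose leverages are uneven, we replicate the columns of high leverage. Splitting coordinates to equalize their weights is a familiar device in subspace embedding; see, e.g., \cite{CP}. Here it amounts to modelling a coefficient as a sum of several independent NBP variables.

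Fix $C_0\ge16$ and a signal bound $R\ge p$. For each $d\in\{1,2,4,\dots\}$ with $d\le n/800$, proceed as follows.
\begin{enumerate}
\item Set $a=b=d/p$ and $\kappa=C_0\log(p/d)$, and choose $\tau$ so that $\bar\gamma=R$.
\item Let $g_d$ be the largest $g\le R$ with $\df(g)\le d$. Include column $j$ in the design $\lceil K_j(g_d\mathbf 1)/a\rceil$ times. The new design has $p_d\le p+d/a=2p$ columns.
\item Run the algorithm on this design from any state. At the terminal state, record the fitted vector $\widehat\mu_d$ and
\begin{equation}\label{crit}
\mathrm{crit}(d)=\Big(1+\frac{140\,ap_d}{n}\Big)Q+\frac{20}{C_0}Z .
\end{equation}
\end{enumerate}
The estimator $\widehat\mu$ is the fit $\widehat\mu_d$ with the smallest criterion. This criterion replaces the marginal likelihood step of \cite{BG}. It is a multiplicative penalty of the kind used for model selection with unknown variance \cite{BGH}.

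\begin{theorem}\label{adapt}
Assume \eqref{model} with $p\ge n$. Fix $g\in[0,R]$ and a decomposition $\mu_0=X\beta^*+\nu$ with $\|\beta^*\|_1^2\le\sigma_0^2R$. Let $S$ be the support of $\beta^*$ and $s=|S|$, and put
\[
d_0=\max\{1,s,\df(g)\},\qquad \kappa_0=C_0\log(p/d_0),\qquad \phi=\phi_{24d_0+3n/\kappa_0}(S).
\]
Suppose that $d_0\le n/1600$ and $\kappa_0s\le n\phi/1200$. For $1\le x\le n/100$, with probability at least $1-4e^{-x}$, whichever terminal states are reached,
\[
\|\widehat\mu-\mu_0\|^2\le C\Big\{\sigma_0^2\Big(\frac{\kappa_0s}{\phi}+\df(g)+x\Big)+\nu^\top(I+gXX^\top)^{-1}\nu\Big\}.
\]
The same holds if $s$ is any upper bound on $|S|$.
\end{theorem}

To see that this bound is optimal, consider coefficients with an arbitrary sparse part and a Gaussian dense part, as in \cite{ZCS}:
\begin{equation}\label{mixed}
\mu_0=X(\beta^*+\theta),\qquad \theta\sim\N(0,\sigma_0^2gI_p),\qquad \|\beta^*\|_0\le s,\quad\|\beta^*\|_1^2\le\sigma_0^2R,
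\end{equation}
with $\theta$ independent of $\epsilon$.

\begin{theorem}\label{minimax}
Let $p\ge n$ and $g\in[0,R]$, and define $d_0,\kappa_0$ as in Theorem \ref{adapt}. Assume $d_0\le n/1600$, \ref{A1}--\ref{A2} with $\bar p\ge25d_0+3n/\kappa_0$, and $\kappa_0s\le nt_0/1200$. Under \eqref{mixed}, for every $\beta^*$ and $1\le x\le n/100$, with probability at least $1-5e^{-x}$,
\[
\|\widehat\mu-\mu_0\|^2\le C\sigma_0^2\big\{C_0t_0^{-1}s\log(p/s)+\df(g)+x\big\}.
\]
Conversely, for every estimator $\widetilde\mu$, even one that knows $(s,g,\sigma_0)$, there is a $\beta^*$ in \eqref{mixed} for which
\[
\|\widetilde\mu-\mu_0\|^2\ge c\sigma_0^2\big\{t_0s\log(p/s)+\df(g)\big\}
\]
with probability at least $1/12$. For $s=0$, the terms in $s$ are absent and \ref{A1}--\ref{A2} are not needed.
\end{theorem}

Within this range, a single procedure attains the sparse rate with $\log(p/s)$ in place of $\log p$, the dense rate with no logarithm, and their sum when both parts are present.

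\section{Computation}

A sweep takes $O(n^2p)$ arithmetic operations and $O(p)$ evaluations of Bessel functions, since only the diagonal entries $\Sigma_{jj}=\gamma_j(1-K_j)$ are needed. The number of sweeps is bounded for every design.

\begin{theorem}\label{time}
Assume \eqref{model} and \eqref{hyper}. With probability at least $1-2e^{-n/100}$, the following holds for every initial state. If $F_0$ is its objective value, the algorithm stops after at most
\[
1+500a^{-2}\big\{F_0-(n/\kappa)\log(n\sigma_0^2/2)\big\}
\]
sweeps. For the initial state $\chi_j=\psi_j=1$, this is at most
\[
Ca^{-2}\big\{p\log(1/b)+n\log(2+\tau\|X\|_F^2)+n\log(2+\|y\|^2/\sigma_0^2)\big\}.
\]
\end{theorem}

From this initial state, the whole procedure of Section \ref{selfadaptive} needs $O(p^3)$ sweeps, up to a factor logarithmic in $p$, $C_0$, $R$, $\|X\|_F$ and $\|y\|/\sigma_0$. The bound $R$ does not appear in the error rates. It can be taken exponentially large while the number of operations stays polynomial.

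\section{Concluding Remarks and Future Work}

We have shown that a tempered variational algorithm for the NBP prior adapts to sparse signals, dense signals and their sums, under the stated conditions, at whichever fixed point it reaches. The hyperparameter $a$ sets the dense degrees of freedom $ap$, and it also sets the temperature needed for the sparse part.

Our results concern the variational method as a procedure in its own right. They do not say that it approximates the exact posterior, and they do not cover the marginal maximum likelihood estimates of \cite{BG}. The numerical constants and the iteration bound are conservative, and we have not studied finite-sample calibration. It would be useful to know whether credible sets from $\widetilde q$ have frequentist coverage, and whether a specific initialization lets the order $n/\kappa$ in the design condition be reduced to $s$.

\appendix
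\section{Proofs of Main Theorems}\label{proofs}

We use the following bound of Laurent and Massart \cite{LM}. If the $\zeta_i$ are independent standard normal variables and $h_i\in[0,1]$, then with probability at least $1-e^{-x}$,
\begin{equation}\label{chisq}
\textstyle\sum_ih_i\zeta_i^2\le\sum_ih_i+2\sqrt{x\sum_ih_i}+2x .
\end{equation}
We write $\mathsf h(\cdot)$ for differential entropy and $L=\log(1/a)$. Note that \eqref{hyper} implies $a\le1/400$.

\subsection{Terminal States}

\begin{proof}[Proof of Proposition \ref{profile}]
Let $\varsigma=1/\E_q\sigma^{-2}$. Up to a constant, $-2\,\mathrm{ELBO}$ is
\begin{multline*}
\Big(\frac n\kappa+p+2\Big)\E_q\log\sigma^2-2\mathsf h(\sigma^2)
+\frac{\E_q\{\|y-X\beta\|^2+\beta^\top\Gm^{-1}\beta\}}{\kappa\varsigma}-2\mathsf h(\beta)\\
+\sum_j(\log\gamma_j+\Delta_j).
\end{multline*}
The two terms in $\beta$ are minimized by $\N(\bh,\kappa\varsigma\Sigma)$. Their minimum is $Q/(\kappa\varsigma)-p\log\varsigma-\log\det\Sigma$ plus a constant. Also $\sum_j\log\gamma_j-\log\det\Sigma=\log\det M$. Now write $\sigma^2=\varsigma V$ with $\E_qV^{-1}=1$. The terms depending on the law of $V$ separate from the rest, and their minimum is a constant. The terms in $\varsigma$ are $(n/\kappa)\log\varsigma+Q/(\kappa\varsigma)$, which is smallest at $\varsigma=Q/n$.
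\end{proof}

\begin{proof}[Proof of Proposition \ref{leverage}]
\emph{Step 1: moments of $q(\lambda)$.} Let $f(\lambda)=\lambda^{a-3/2}e^{-\lambda-\chi/(2\lambda)}$. The derivatives of $\lambda f$ and of $f$ integrate to zero. With $u=\E\lambda^{-1}$, this gives
\begin{equation}\label{gig}
\chi u=1-2a+2\E\lambda,\qquad \chi\E\lambda^{-2}=(3-2a)u+2 .
\end{equation}
Since $u\E\lambda\ge1$, we have $\chi u^2\ge(1-2a)u+2$. Hence $\E\lambda^{-2}\le4u^2$, so $\operatorname{Var}(\lambda^{-1})\le3u^2$. Next, $\int\lambda f\le\Gamma(a+\frac12)\le\sqrt\pi$. For $\chi\le1/4$, we also have $\int f\ge\int_\chi^{2\chi}f\ge2^{-3/2}e^{-1}\chi^{a-1/2}$. Therefore
\begin{equation}\label{smallchi}
\E\lambda\le14\chi^{1/2-a}\qquad(\chi\le1/4).
\end{equation}

\emph{Step 2: a terminal state barely moves.} Fix $j$, drop it from the notation, and mark updated quantities by $+$. Let $\rho=u/u^+$ and $\rho'=v/v^+$. An exact update of a factor $q$ lowers $-2\,\mathrm{ELBO}$ by $2\KL(q\|q^+)$. So each such quantity is at most $a^2/500$.

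The laws $q(\lambda)$ form an exponential family with statistic $\lambda^{-1}$. By Step 1, its variance function satisfies $V(e)\le3e^2$ at mean $e$. Thus
\[
\KL\{q(\lambda)\|q^+(\lambda)\}=\int_{u^+}^{u}\frac{u-e}{V(e)}\,de\ge\tfrac13(\rho-1-\log\rho).
\]
For the inverse gamma factor, the divergence equals $(b+\frac12)(\rho'-1-\log\rho')$. If $|\rho-1|\ge a/10$, then $\rho-1-\log\rho\ge a^2/300$, and twice the divergence would be at least $a^2/450$. The same applies to $\rho'$. Hence $|\rho-1|\le a/10$ and $|\rho'-1|\le a/10$.

\emph{Step 3: proof of \eqref{balance}.} Let $k=\eta uv$. Since $\bh_j^2=\gamma_jz_j^2$ and $\Sigma_{jj}=\gamma_j(1-K_j)$,
\[
k=\frac{\bh_j^2+t\Sigma_{jj}}{t\gamma_j}=1-K_j+\frac{z_j^2}{t}.
\]
The updates are $\chi^+=\eta v$ and $v^+=(b+\frac12)/(1+\eta u^+/2)$. With \eqref{gig}, they give
\begin{equation}\label{twok}
k=\rho\,(1-2a+2\E^+\lambda)=\rho\rho'(1+2b-2v^+).
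\end{equation}
So $1-2.1a\le k\le(1+0.1a)^2(1+2a)\le1+3a$, which is the first claim.

The second expression in \eqref{twok} also gives $2v^+\le1+2a-(1-2.1a)(1-0.2a)\le4.3a$, so $v\le2.2a$. If $\gamma_j\le\bar\gamma$, then
\[
\chi^+=k/u=kv\kappa\gamma_j/\tau\le3\cdot10^{-5}a^2 .
\]
As $a^{-2a}\le1.04$, \eqref{smallchi} yields $\E^+\lambda\le a/4$. Hence $k\le(1+0.1a)(1-1.5a)\le1-a$, and $K_j\ge1-k\ge a$.

\emph{Step 4: the consequences.} Part (i) follows by summing \eqref{balance} and using $Z\le Q=nt/\kappa$. For (ii), we use a standard comparison argument for monotone scalable maps, as in \cite{Yates}. Suppose that $\alpha=\min\{\gamma_j/\gamma_j^*:\gamma_j^*>0\}<1$, with the minimum attained at $j$. Then $M(\gamma)\succeq I+\alpha X\Gm^*X^\top\succ\alpha M(\gamma^*)$, so
\[
K_j(\gamma)=\alpha\gamma_j^*X_j^\top M(\gamma)^{-1}X_j<K_j(\gamma^*)\le a .
\]
Since $\gamma_j<\gamma_j^*\le\bar\gamma$, this contradicts \eqref{balance}.
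\end{proof}

\subsection{Ridge Smoothers as Random Projections}

Let $\gamma_T=\prod_{j\in T}\gamma_j$. Expanding $\det M=\det(I_p+\Gm^{1/2}X^\top X\Gm^{1/2})$ in principal minors shows that
\[
\Prob_\gamma(T)=\gamma_T\det(X_T^\top X_T)/\det M
\]
is a probability distribution on subsets of $\{1,\dots,p\}$. It is a determinantal point process \cite{KT}. We write $\E_\gamma$ for the average over $T$, with the data held fixed. Parts (a) and (b) of the next lemma are known. Part (a) is a form of the expectation formula of \cite{MDK}, and (b) gives the determinantal case of the entropy bound of \cite{AOV}.

\begin{lemma}\label{dpp}
\begin{enumerate}[label=(\alph*)]
\item $M^{-1}=\E_\gamma(I-P_T)$.
\item $\Prob_\gamma(j\in T)=K_j$, so $\E_\gamma|T|=D$. Moreover $\Prob_\gamma(T)\le\prod_{j\in T}K_j$.
\item If $m\ge2D$, then for every $j$,
\[
\Prob_\gamma(|T|\le m\mid j\notin T)\ge\tfrac12,\qquad
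\E_\gamma\big[\mathbf 1\{|T|\le m\}\|(I-P_T)X_j\|^2\big]\ge\tfrac12w_j^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Append a column $e\in\R^n$ with weight $1$ and expand again:
\[
(1+e^\top M^{-1}e)\det M=\det(M+ee^\top)=\sum_T\gamma_T\det(X_T^\top X_T)\{1+\|(I-P_T)e\|^2\}.
\]
So the two symmetric matrices have the same quadratic form.

(b) The polynomial $\det M$ is affine in each $\gamma_j$. Hence, for a fixed set $J$, $\Prob_\gamma(T\supset J)$ equals $\gamma_J/\det M$ times its mixed derivative in $(\gamma_j)_{j\in J}$. By the matrix determinant lemma, this is $\gamma_J\det(X_J^\top M^{-1}X_J)$. It equals $K_j$ for $J=\{j\}$, and it is at most $\prod_{j\in J}K_j$ by Hadamard's inequality.

(c) We have $D=\sum_i\ell_i/(1+\ell_i)$, where the $\ell_i$ are the eigenvalues of $X\Gm X^\top$, or equivalently the nonzero ones of $\Gm^{1/2}X^\top X\Gm^{1/2}$. So $D$ does not increase when $\gamma$ decreases, or when $X$ is multiplied on the left by an orthogonal projection.

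Conditioning on $j\notin T$ is the same as setting $\gamma_j=0$, so Markov's inequality gives the first bound. For the second, consider the weights $\Prob_\gamma(T)\|(I-P_T)X_j\|^2/w_j^2$, which sum to one by (a). They are proportional to $\gamma_T$ times the Gram determinant of $(X_T,X_j)$. That determinant equals $\|X_j\|^2\det(\widetilde X_T^\top\widetilde X_T)$, where $\widetilde X=(I-P_{\{j\}})X$. The weights thus form the determinantal law for $\widetilde X$, whose mean size is at most $D$. Markov's inequality applies again.
\end{proof}

The next lemma combines Lemma \ref{dpp} with the change of measure used in the theory of exponential weights \cite{LB}. Its case $S=\emptyset$ contains \eqref{entropy}. From now on, $B=\mu_0^\top M^{-1}\mu_0$.

\begin{lemma}\label{uniform}
Fix $a,x>0$ and a set $S$ with $|S|\le s$. Let $\mathcal E=\sum_jK_j\log\{K_j/(3a)\}+7ap+x$. With probability at least $1-4e^{-x-ap}$, simultaneously for all $\gamma\in[0,\infty)^p$,
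\begin{align}
\E_\gamma\|P_{T\cup S}\epsilon\|^2&\le\sigma_0^2(\tfrac83\mathcal E+2s),\label{U1}\\
Q&\ge\sigma_0^2(n\log2-2\mathcal E),\label{U2}\\
2|\mu_0^\top M^{-1}\epsilon|&\le B/2+4\sigma_0^2\mathcal E.\label{U3}
\end{align}
\end{lemma}

\begin{proof}
Let $f_T$ be functions of $\epsilon$, not depending on $\gamma$, with $\E e^{f_T}\le2^{|T|}$. Then $\sum_T(3a)^{|T|}e^{f_T}$ has mean at most $(1+6a)^p\le e^{6ap}$. It is therefore at most $e^{7ap+x}$ with probability at least $1-e^{-x-ap}$. On this event, Jensen's inequality and Lemma \ref{dpp}(b) give, for all $\gamma$,
\[
\E_\gamma f_T\le\E_\gamma\log\frac{\Prob_\gamma(T)}{(3a)^{|T|}}+\log\sum_T(3a)^{|T|}e^{f_T}\le\mathcal E .
\]
We apply this to the four families
\[
\frac{3\|P_{T\cup S}\epsilon\|^2}{8\sigma_0^2}-s\log2,\qquad
\frac n2\log2-\frac{\|(I-P_T)y\|^2}{2\sigma_0^2},\qquad
\pm\frac{\mu_0^\top(I-P_T)\epsilon}{2\sigma_0^2}-\frac{\|(I-P_T)\mu_0\|^2}{8\sigma_0^2}.
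\]
The first is admissible because $\E e^{3V/8}=2^k$ for $V\sim\chi^2_k$. The second is admissible because $\E e^{-V/2}\le2^{-k/2}$ for a central or noncentral $\chi_k^2$ variable, and here $k\ge n-|T|$. The last two have $\E e^{f_T}=1$. Lemma \ref{dpp}(a) turns the resulting bounds into \eqref{U1}--\eqref{U3}.
\end{proof}

\subsection{The Oracle Inequalities}

\begin{proof}[Proof of Theorem \ref{main}]
We work on the event of Lemma \ref{uniform}, intersected with $\{\|\epsilon\|^2\le2n\sigma_0^2\}$. By \eqref{chisq}, its probability is at least $1-4e^{-x}$. Fix a terminal state. The argument only uses $|S|\le s$.

\emph{Step 1: the noise.} The function $K\log\{K/(3a)\}$ is convex, and it is nonpositive for $K\le3a$. On $[3a,1]$, it is at most $(K-3a)\log\{1/(3a)\}/(1-3a)\le L(K-3a)$, since $3aL\le\log3$. So \eqref{balance} gives
\begin{equation}\label{G}
\mathcal E\le G+x,\qquad G:=LZ/t+7ap\le\frac n{16}+\frac{7n}{400}=0.08n .
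\end{equation}
Thus $\mathcal E\le0.09n$, and \eqref{U2} yields
\begin{equation}\label{Qlow}
Q\ge n\sigma_0^2/2,\qquad t\ge\kappa\sigma_0^2/2\ge8L\sigma_0^2,\qquad \sigma_0^2G\le Z/8+7\sigma_0^2ap .
\end{equation}
Let $N^2=\E_\gamma\|(P_{T\cup S}-P_T)\epsilon\|^2$. By Lemma \ref{dpp}(a), \eqref{U1} and \eqref{Qlow},
\begin{equation}\label{noise}
N^2+\epsilon^\top H\epsilon=\E_\gamma\|P_{T\cup S}\epsilon\|^2\le Z/3+19\sigma_0^2(ap+x+s).
\end{equation}

\emph{Step 2: the residual correlations.} Put $\vartheta^2=a/\bar\gamma$. By \eqref{balance}, $(X_j^\top r)^2=z_j^2/\gamma_j\le t(K_j+3a)/\gamma_j$. If $K_j\ge a$, this is at most $4tw_j^2$. Otherwise $\gamma_j>\bar\gamma$, and it is at most $4t\vartheta^2$. Hence
\begin{equation}\label{corr}
|X_j^\top r|\le2\sqrt t\,(w_j+\vartheta).
\end{equation}

\emph{Step 3: the bias.} Let $B_1=(X\beta^*)^\top M^{-1}X\beta^*$ and $B_2=\nu^\top M^{-1}\nu$. Proposition \ref{leverage}(ii) gives $B_2\le\nu^\top M(\gamma^*)^{-1}\nu$. Proposition \ref{leverage}(i) gives $m\ge2D$. So Lemma \ref{dpp}(a),(c) and \eqref{phi} imply
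\[
B_1=\E_\gamma\|(I-P_T)X\beta^*\|^2\ge\frac\phi2\sum_{j\in S}\beta_j^{*2}w_j^2 .
\]
With \eqref{corr} and the Cauchy--Schwarz inequality, we obtain
\[
(X\beta^*)^\top r\le\sqrt{8tsB_1/\phi}+2\sqrt t\,\vartheta\|\beta^*\|_1\le\sqrt{8tsB_1/\phi}+ts+\vartheta^2\|\beta^*\|_1^2 .
\]
The vector $(I-P_T)X\beta^*$ lies in the range of $P_{T\cup S}-P_T$, so $|(X\beta^*)^\top M^{-1}\epsilon|\le\sqrt{B_1}\,N$. Since $M^{-1}X\beta^*=r-M^{-1}\nu-M^{-1}\epsilon$,
\[
B_1\le\sqrt{B_1}\Big(\sqrt{8ts/\phi}+\sqrt{B_2}+N\Big)+ts+\vartheta^2\|\beta^*\|_1^2 .
\]
Solving this quadratic inequality and using $\sqrt B\le\sqrt{B_1}+\sqrt{B_2}$ gives
\begin{equation}\label{bias}
\sqrt B\le N+W,\qquad W=4\sqrt{ts/\phi}+2\sqrt{B_2}+\vartheta\|\beta^*\|_1 .
\end{equation}

\emph{Step 4: conclusion.} We have $X\bh-\mu_0=H\epsilon-M^{-1}\mu_0$ and $Z=y^\top M^{-1}Hy$. On expanding, the cross terms cancel, and
\begin{equation}\label{identity}
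U:=\|X\bh-\mu_0\|^2+Z=B+\epsilon^\top H\epsilon .
\end{equation}
By \eqref{noise} and \eqref{bias}, $U\le2W^2+\frac23U+38\sigma_0^2(ap+x+s)$. Therefore
\[
U\le288\,ts/\phi+72B_2+18\vartheta^2\|\beta^*\|_1^2+114\sigma_0^2(ap+x+s).
\]
It remains to bound $t$. We have
\begin{equation}\label{Qup}
Q\le2B+2\|\epsilon\|^2\le2B+4n\sigma_0^2,
\end{equation}
so $t\le2\kappa U/n+4\kappa\sigma_0^2$. As $576\kappa s/(n\phi)\le1/2$, the term in $U$ can be absorbed on the left. Together with \eqref{Qlow}, this proves
\begin{equation}\label{all}
\|X\bh-\mu_0\|^2+Z+B+\sigma_0^2G\le C\Lambda .
\end{equation}
The bound on $D$ follows from Proposition \ref{leverage}(i) and $t\ge\kappa\sigma_0^2/2$.
\end{proof}

Before proving Theorem \ref{ltwo}, we record what the regularity conditions imply for a ridge smoother.

\begin{lemma}\label{eigen}
Assume \ref{A1}--\ref{A2}, and let $\gamma\in(0,\infty)^p$ satisfy $5D+1\le\bar p$. Then:
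\begin{enumerate}[label=(\alph*)]
\item $K_j\ge\frac12nt_0\gamma_j(1-K_j)$ for all $j$;
\item $nt_0\|u\|^2\le3\{\|Xu\|^2+\sum_ju_j^2/\gamma_j\}$ for all $u\in\R^p$;
\item if $\|\beta\|_0+2D\le\bar p$, then $\sum_j\beta_j^2/(\gamma_j+1/n)\le(2/t_0)(X\beta)^\top M^{-1}X\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\|\beta\|_0+2D\le\bar p$, then \ref{A2} and Lemma \ref{dpp} give
\[
(X\beta)^\top M^{-1}X\beta\ge nt_0\sum_j\beta_j^2\,\Prob_\gamma(j\notin T,|T|\le2D)\ge\frac{nt_0}2\sum_j\beta_j^2(1-K_j).
\]
Taking a coordinate vector for $\beta$ proves (a). Since $M\succeq I+\gamma_jX_jX_j^\top$, we have $1-K_j\ge1/(1+n\gamma_j)$, which proves (c).

For (b), let $J=\{j:nt_0\gamma_j\ge1\}$. By (a), $K_j\ge1/3$ on $J$, so $|J|\le3D$. Let $\gamma^\circ$ equal $\gamma$ off $J$ and $0$ on $J$. Under $\Prob_{\gamma^\circ}$, the set $T$ avoids $J$, and $|T|\le2D$ with probability at least $1/2$. By \eqref{ridge} and Lemma \ref{dpp}(a),
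\[
\|Xu\|^2+\sum_{j\notin J}u_j^2/\gamma_j\ge\E_{\gamma^\circ}\|(I-P_T)X_Ju_J\|^2\ge\tfrac12nt_0\|u_J\|^2 .
\]
Also $\sum_{j\notin J}u_j^2/\gamma_j\ge nt_0\|u_{J^c}\|^2$. These two bounds give (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{ltwo}]
At a terminal state, $5(D+s)+1\le\bar p$ by Proposition \ref{leverage}(i). If $\gamma_j>\bar\gamma$, Lemma \ref{eigen}(a) and $\kappa\le10^{-6}nt_0$ give $K_j\ge5a(1-K_j)$. Hence $K_j\ge a$ for all $j$. It follows that \eqref{corr} holds with $\vartheta=0$, and that the proof of Proposition \ref{leverage}(ii) needs no upper bound on $\gamma^*$.

We now repeat the proof of Theorem \ref{main} with $\nu=X\theta$ and $\phi\ge t_0$. Let $\Lambda'$ be the expression in braces on the right side of the theorem, and let constants depend on $t_0$. By \eqref{ridge}, $B_2\le\sum_j\theta_j^2/\gamma_j^*$. So $\|X(\bh-\beta_0)\|^2$, $Z$, $B$ and $B_1\le2B+2B_2$ are all at most $C\Lambda'$.

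Let $\gamma'=\gamma+\mathbf 1_S/n$, where $S$ is the support of $\beta^*$. The matrix $H(\gamma')-H(\gamma)$ has rank at most $s$ and norm at most $1$, so $D(\gamma')\le D+s$. Apply Lemma \ref{eigen}(b) to $\gamma'$ and Lemma \ref{eigen}(c) to $\gamma$. Since $\sum_j\bh_j^2/\gamma_j=Z$,
\[
nt_0\|\bh-\beta_0\|^2\le3\|X(\bh-\beta_0)\|^2+9\Big\{Z+\frac{2B_1}{t_0}+\sum_j\frac{\theta_j^2}{\gamma_j^*}\Big\}\le C\Lambda' .
\]
For the spread, $\tr(X\Sigma X^\top)=D$, and $\tr\Sigma=\sum_j\gamma_j(1-K_j)\le2D/(nt_0)$ by Lemma \ref{eigen}(a). Proposition \ref{leverage}(i) and \eqref{Qup} give
\[
tD\le Z+3\kappa ap\,(2B/n+4\sigma_0^2).
\]
Thus $tD/\kappa\le C\Lambda'$ always. If $ap\le s$, then $\kappa ap\le\kappa s\le n$, and $tD\le C\Lambda'$.
\end{proof}

\subsection{Adaptation}

\begin{proof}[Proof of Theorem \ref{adapt}]
Each replicated design satisfies \eqref{hyper}, because $d\le ap_d\le2d$. In each of them, place $\beta_j^*$ on the first copy of column $j$. This leaves $\phi_m(S)$ unchanged. We work on the intersection of the events of Lemma \ref{uniform} for all $d$ and of $\{\|\epsilon\|^2\le2n\sigma_0^2\}$. Its complement has probability at most $e^{-x}(1+4\sum_{k\ge0}e^{-2^k})\le4e^{-x}$.

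Step 1 of the proof of Theorem \ref{main} and \eqref{Qup} use no design condition, so they hold for every candidate. With $G$ as in \eqref{G}, the criterion \eqref{crit} equals $Q(1+20G/n)$. We have $Q-\|\epsilon\|^2=B+2\mu_0^\top M^{-1}\epsilon-\epsilon^\top H\epsilon$. So \eqref{U1} and \eqref{U3} give
\[
B/2-7\sigma_0^2(G+x+s)\le Q-\|\epsilon\|^2\le3B/2+4\sigma_0^2(G+x).
\]
Using $n\sigma_0^2/2\le Q\le2B+4n\sigma_0^2$ and $G\le0.08n$, we obtain
\begin{equation}\label{sandwich}
B/2+3\sigma_0^2G-7\sigma_0^2(x+s)\le\mathrm{crit}(d)-\|\epsilon\|^2\le5B+84\sigma_0^2G+4\sigma_0^2x .
\end{equation}
By \eqref{identity} and \eqref{U1}, each candidate has squared error at most $B+3\sigma_0^2(G+x+s)$. Apply the left inequality in \eqref{sandwich} to the selected candidate and the right one to any candidate $d$. This gives
\begin{equation}\label{select}
\|\widehat\mu-\mu_0\|^2\le C\{B^{(d)}+\sigma_0^2(G^{(d)}+x+s)\},
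\end{equation}
where the superscript indicates the candidate.

Now choose $d$ on the grid with $d_0\le d<2d_0$. Since $p/d_0\ge1600$, its temperature satisfies $0.9\kappa_0\le\kappa\le\kappa_0$. Hence $6ap_d+2n/\kappa\le24d_0+3n/\kappa_0$. If column $j$ has $N_j$ copies, give each of them the variance $\gamma^*=g_d/N_j\le R$. Then $M(\gamma^*)=I+g_dXX^\top\succeq I+gXX^\top$, and each copy has leverage $K_j(g_d\mathbf 1)/N_j\le a$. Also $a\|\beta^*\|_1^2/\bar\gamma\le\sigma_0^2$. So \eqref{all} applies to this candidate. Substituting it into \eqref{select}, with $d_0\le x+s+\df(g)$, proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
For the upper bound, apply Theorem \ref{adapt} conditionally on $\theta$, with $\nu=X\theta$ and $\phi\ge t_0$. Let $h_i$ be the eigenvalues of $H(g\mathbf 1)$, and let $V=\sum_ih_i\zeta_i^2$. Then $\nu^\top(I+gXX^\top)^{-1}\nu$ has the law of $\sigma_0^2V$. By \eqref{chisq}, it is at most $\sigma_0^2\{2\df(g)+3x\}$ with probability at least $1-e^{-x}$.

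For the lower bound, it suffices to treat the two terms separately. Take first $\beta^*=0$. Given $y$, the vector $\mu_0$ is Gaussian with covariance $\sigma_0^2H(g\mathbf 1)$. By Anderson's inequality, $\|\widetilde\mu-\mu_0\|^2$ is stochastically at least $\sigma_0^2V$. As $\E V^2\le3(\E V)^2$, the Paley--Zygmund inequality gives $\Prob\{V\ge\df(g)/2\}\ge1/12$.

For the sparse term, let $s\ge1$ and reveal $\theta$ to the estimator. A uniformly random $s$-set shares at least $s/2$ elements with a fixed one with probability at most $2^s(s/p)^{s/2}$. A greedy choice therefore gives $N\ge\{p/(4s)\}^{s/2}$ sets of size $s$ whose pairwise symmetric differences have size at least $s$. As $p/s\ge1600$, we have $N\ge20$ and $\log N\ge(s/4)\log(p/s)$.

On each set, take entries $\pm h$ with $h^2=\sigma_0^2\log(p/s)/(8n)$. By averaging over signs, we can choose them so that $\|X\beta\|^2\le nsh^2$. The assumptions imply $s\log(p/s)\le s\log(p/d_0)+d_0\le n$, so $\|\beta\|_1^2\le\sigma_0^2s\le\sigma_0^2R$. Each hypothesis has divergence at most $(\log N)/4$ from the law with $\beta=0$. By \ref{A2}, the squared distance between any two of the means is at least $nt_0sh^2$. Fano's inequality shows that, under one of the hypotheses, the squared error is at least $nt_0sh^2/4$ with probability at least $1-1/4-\log2/\log20\ge1/2$.
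\end{proof}

\subsection{Running Time and Overfitting}

\begin{proof}[Proof of Theorem \ref{time}]
Take $x=n/100$ in Lemma \ref{uniform}. If $D(\gamma)\le n/\kappa$, then $\mathcal E\le LD+7ap+x\le0.09n$, so $Q(\gamma)\ge n\sigma_0^2/2$. Otherwise, choose $\alpha>1$ with $D(\gamma/\alpha)=n/\kappa$. Since $M(\gamma)\preceq\alpha M(\gamma/\alpha)$, we have $Q(\gamma)\ge n\sigma_0^2/(2\alpha)$. Moreover,
\[
\log\det M(\gamma)\ge\int_1^\alpha D(\gamma/\ell)\,\frac{d\ell}{\ell}\ge\frac n\kappa\log\alpha .
\]
In both cases $F\ge(n/\kappa)\log(n\sigma_0^2/2)$, because $\Delta_j\ge0$. Each sweep from a nonterminal state lowers $F$ by more than $a^2/500$. This gives the first bound.

At $\chi_j=\psi_j=1$, the moments and entropies that enter $\Delta_j$ are bounded uniformly in $a$ and $b$, and $u_j,v_j$ are bounded away from zero. Hence $\gamma_j\le C\tau$ and $\Delta_j\le C+2\log\Gamma(a)+2\log\Gamma(b)\le C\log(1/b)$. The second bound follows from $Q\le\|y\|^2$ and $\log\det M\le n\log(1+C\tau\|X\|_F^2)$.
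\end{proof}

\begin{proof}[Proof of Theorem \ref{negative}]
\emph{Step 1: the infimum is finite.} In this step, constants may depend on $(X,y)$. Almost surely, $y$ is not in the span of fewer than $n$ columns. By Lemma \ref{dpp}(a),
\[
Q\det M=\sum_T\gamma_T\det(X_T^\top X_T)\|(I-P_T)y\|^2 .
\]
Let $J$ maximize $\gamma_J$ among the linearly independent sets, including the empty set. Then $c\gamma_J\le\det M\le C\gamma_J$. If $|J|<n$, then $Q\ge c$. If $|J|=n$, removing the index with the smallest $\gamma_j$ gives $Q\det M\ge c\gamma_J^{1-1/n}$. In both cases $Q\ge c(\det M)^{-1/n}$. As $\kappa\ge1$, $F$ is bounded below.

\emph{Step 2: two changes of one coordinate.} Let $F\le\inf F+1$, and fix $j$. Replacing $(\lambda_j,\xi_j)$ by $(\lambda_j/2,2\xi_j)$ keeps $\gamma$ fixed and changes $F$ by $2(a+b)\log2-\E_q\lambda_j-v_j$. Hence $\E_q\lambda_j+v_j\le2(1+b)$.

Write $\bar\lambda=1/u_j\le\E_q\lambda_j$ and $A=\E_q\log(\lambda_j/\bar\lambda)\ge0$. The part of $\Delta_j$ that depends on $q(\lambda_j)$ is
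\[
(1-2a)A-2\mathsf h(\log\lambda_j)-2a\log\bar\lambda+2\E_q\lambda_j+2\log\Gamma(a).
\]
The divergence of the law of $\bar\lambda/\lambda_j$ from $\mathcal G(\frac12-a,1)$ is nonnegative. This gives $(1-2a)A-2\mathsf h(\log\lambda_j)\ge-2-2\log\Gamma(1/4)\ge-5$.

Now replace $q(\lambda_j)$ by a law under which $\log\lambda_j$ is uniform on an interval of length one. Position the interval so that $\bar\lambda$ becomes $\bar\lambda'=\bar\lambda+\kappa v_j/n$. For large $n$ we have $\kappa\le n$, so $\bar\lambda'\le2(1+b)$. The new law has $\mathsf h(\log\lambda_j)=0$, $A\le1$ and mean at most $e\bar\lambda'$. Thus $\Delta_j$ rises by at most $6+11(1+b)$, while $\gamma_j$ rises by $1/n$.

Since $w_j^2\le n$, $\log\det M$ rises by at most $\log2$. By the Sherman--Morrison formula, $Q$ falls by at least $(X_j^\top r)^2/(2n)$. So $(n/\kappa)\log Q$ falls by at least $(X_j^\top r)^2/(2\kappa Q)$. As $F$ cannot fall by more than $1$,
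\begin{equation}\label{sup}
\|X^\top r\|_\infty^2\le38\kappa(1+b)Q .
\end{equation}

\emph{Step 3: the residual is nearly orthogonal to the noise.} We use Theorem 4.2 of \cite{LPRT}. It implies that, for a random sign matrix with $Cn\le p\le2^n$, the absolute convex hull of the columns contains
\[
c\,\big\{e\in\R^n:\|e\|_\infty\le1,\ \|e\|\le\sqrt{\log(p/n)}\big\}
\]
with probability tending to one. We have $\|\epsilon\|_\infty=O_P(\sigma_0\sqrt{\log n})$ and $\log p\le\sqrt n$. Hence $\epsilon=X\delta$ for some $\delta$ with $\|\delta\|_1=O_P\big(\sigma_0\sqrt{n/\log(p/n)}\big)$.

Now $Q=y^\top r\le\|\beta_0+\delta\|_1\|X^\top r\|_\infty$. So \eqref{sup} gives $\|X^\top r\|_\infty\le38\kappa(1+b)\|\beta_0+\delta\|_1$, and
\[
|\epsilon^\top r|\le\|\delta\|_1\|X^\top r\|_\infty=O_P\Big(\frac{\kappa n\sigma_0^2}{\log(p/n)}\Big)=o_P(n\sigma_0^2).
\]
Finally, $\|X\bh-X\beta_0\|^2=\|\epsilon-r\|^2\ge\|\epsilon\|^2-2\epsilon^\top r=(1-o_P(1))n\sigma_0^2$.
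\end{proof}

\end{document}
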